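\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ball}{\mathsf B}
\newcommand{\Res}{\mathfrak R}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}_A}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Regularization by Noise under Volatility Uncertainty: Monotone Sources, Fully Coupled McKean--Vlasov Systems with Jumps, and the Osgood Threshold}
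\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which irregular coefficients are regularized by a noise whose volatility is known only to be bounded and nondegenerate, with no Markov or Malliavin structure. We prove that every bounded maximal monotone operator on $\R^d$, whether or not it has a potential, becomes Lipschitz when integrated along such a process. Jumps are allowed, and nothing is assumed about the discontinuity set. As a consequence, fully coupled McKean--Vlasov systems in which the source enters both equations, with any sign, are well posed under the usual short-time or weak-coupling condition. Their solutions are Lipschitz in the data and in the graph of the operator, and the Yosida error has optimal order one. For additive equations we obtain, quasi-surely, path-by-path uniqueness from all initial points and a H\"older flow. In the opposite direction, the Zvonkin--Veretennikov theorem fails under arbitrarily small volatility uncertainty: a concave modulus of continuity of the drift guarantees uniqueness in every model if and only if it satisfies Osgood's condition, exactly as without noise. In dimension at least three, bounded variation does not guarantee uniqueness either.
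\end{abstract}

\section*{Introduction}

Let $\Pcal$ be a family of models on a time interval $[0,T]$. In each model, $\widetilde N$ is a compensated Poisson measure and $B$ is a continuous martingale whose covariance density lies between two fixed positive-definite matrices and is otherwise arbitrary. Given a maximal monotone operator $A$ on $\R^d$ and an adapted shift $H$, we study the system
\begin{align}
X_t={}&\xi+\int_0^t b(s,X_s,\mu_s,\Gamma_s,Y_s,Z_s,U_s,\eta_s)\,ds
+\int_0^t\sigma(s,X_{s-},\mu_s,Y_{s-},\eta_s)\,dB_s\nonumber\\
&+\int_0^t\!\int_E\beta(s,X_{s-},\mu_s,Y_{s-},\eta_s,e)\,\widetilde N(ds,de),\label{eq:F}\\
Y_t={}&g(X_T,\mu_T)+\int_t^T f(s,X_s,\mu_s,\Gamma_s,Y_s,Z_s,U_s,\eta_s)\,ds\nonumber\\
&-\int_t^TZ_s\,dB_s-\int_t^T\!\int_EU_s(e)\,\widetilde N(ds,de),\label{eq:B}\\
\Gamma_t\in{}&A(X_t+H_t),\qquad dt\otimes P\text{-a.e.},\label{eq:G}
\end{align}
where $\mu_t=\Lcal^P(X_t)$ and $\eta_t=\Lcal^P(Y_t)$. The coefficients may be random, for instance through a control $\alpha$, and $H=h(\alpha)$ then gives a control-shifted interface. The source $\Gamma$ is a discontinuous function of the state. It enters through arbitrary Lipschitz functions, so monotonicity provides no favorable sign. The equation $\dot x=\operatorname{sgn}x$ shows that uniqueness can only come from the noise.

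Kayembe Tshiswaka, Mabela Matendo, Kabengele Mpunga, and Bosonga Bofeki \cite{KT1} treat the triangular case, in which $A$ is a subdifferential and neither the source nor the backward variables appear in \eqref{eq:F}. They derive a Yosida rate from an occupation estimate when the discontinuities lie on coordinate hyperplanes. Their stability constant blows up as the Yosida parameter $\lambda$ tends to zero, and for the unregularized system convergence of the sources is a hypothesis. The sequel \cite{KT2} reaches the sharp order $\lambda$ for separable potentials with finitely many branches. Both papers leave full coupling open.

What is missing is a bound on $A(S)-A(S')$ in terms of $S-S'$. Our main estimate supplies it. Let $A$ be bounded, with minimal-norm selection $A^0$, and let $S$ be a nondegenerate It\^o process with jumps and bounded characteristics. Then, for \emph{every} adapted c\`adl\`ag process $S'$ and every $p\ge2$,
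\begin{equation}
\Bigl\|\int_s^t|A^0(S_u)-A^0(S'_u)|\,du\Bigr\|_{L^p(P)}
\le Cp\sqrt{t-s}\;\Bigl\|\sup_{s\le u\le t}|S_u-S'_u|\Bigr\|_{L^p(P)}.
\label{eq:main}
\end{equation}
The constant is independent of $P$ and depends on $A$ only through its bound.

Three lines of earlier work are related to this estimate. First, Brownian noise restores uniqueness for every bounded measurable drift, by the theorems of Zvonkin \cite{Zv} and Veretennikov \cite{Ve}, and Davie \cite{Da} proved that it does so path by path. Coupled Markovian systems with measurable coefficients are treated in \cite{LMT,NX}. Zhao \cite{Zh} allows random coefficients that are Malliavin differentiable, and Champagnat and Jabin \cite{CJ} combine Sobolev regularity with bounds on the marginal densities. None of these structures is present here. We show that the Zvonkin--Veretennikov theorem itself is false in our setting.

Second, some methods need no regularity of the volatility. Local times handle functions of bounded variation on the line, as in Le Gall \cite{LG}, and the occupation bounds of \cite{KT1,KT2} apply this one-dimensional mechanism to each coordinate. In $\R^d$, Krylov's estimate \cite{Kr} only gives the order $r^{1/d}$ for a layer of width $r$. A general monotone operator may jump on a dense set, and it has no potential to which It\^o's formula could be applied. It is locally of bounded variation \cite{AA}, but we show that this property is not sufficient.

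Third, coupled systems with Lipschitz coefficients are classically solved for short horizons or weak coupling \cite{An,PT}. Feng and Garry \cite{FG} solve McKean--Vlasov systems with jumps on arbitrary horizons under a monotonicity condition on the whole system. We impose no such condition; estimate \eqref{eq:main} extends the first approach to discontinuous sources.

The results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item A linear occupation estimate and the bound \eqref{eq:main} hold for every bounded maximal monotone operator (Theorems~\ref{thm:occ} and~\ref{thm:lip}).
\item System \eqref{eq:F}--\eqref{eq:G} is well posed. Its solution is Lipschitz in the data, in the shift, and in the graph of $A$. The Yosida error has order $\lambda$ (Theorem~\ref{thm:well} and Corollary~\ref{cor:yosida}).
\item If the drift is a bounded Lipschitz function of $(x,A^0(x))$, then for quasi-every path the equation $dX=b(t,X)dt+dB$ has exactly one solution from every initial point (Theorem~\ref{thm:flow}).
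\item For every concave modulus that violates Osgood's condition, there is a drift with that modulus for which the same equation has two strong solutions, in a model whose volatility is continuous and arbitrarily close to the identity. For $d\ge3$ there is also such a drift in $W^{1,1}$ (Theorem~\ref{thm:osgood}).
\end{enumerate}

The analytic input is a convex function whose Hessian controls the whole Jacobian of $A$, including its rotational part. We construct it by Perron's method. Its size is bounded by a volume comparison modeled on the Alexandrov--Bakelman--Pucci estimate \cite{CC} and on McCann's proof of the Brunn--Minkowski inequality \cite{Mc}. The use of It\^o's formula for a smooth convex function, with the jump remainder discarded, follows \cite{KT1}. Integrating the source in time before squaring it follows \cite{KT2}.

We assume bounded forward coefficients and a continuous martingale part that is nondegenerate in all directions. The operator is bounded, although a Lipschitz part can be placed in $f$. The coupled system is solved model by model, and only the additive equation is solved quasi-surely. Section~1 fixes the framework, Section~2 proves the occupation estimates, Section~3 treats the coupled system, Section~4 studies additive equations, and Section~5 concludes.

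\section{Brownian--Poisson Framework}

\subsection{Models and function spaces}

Fix $T_0>0$ and $0<T\le T_0$. A model $P$ is a filtered probability space satisfying the usual conditions and carrying two objects. The first is an $m$-dimensional continuous martingale $B$ with
\[
d\langle B\rangle_t=a^P_t\,dt,\qquad 0<\underline a\le a_t^P\le\overline a .
\]
The second is a Poisson random measure $N$ relative to the filtration, with compensator $\Pi(de)dt$ on a mark space $E$. The measure $\Pi$ is $\sigma$-finite and may vanish. The nondominated canonical family of \cite{KT1} is the main example. When the backward equation is solved, and only then, we assume the \emph{representation property}: every square-integrable martingale has the form
\begin{equation}
M_t=M_0+\int_0^tZ_s\,dB_s+\int_0^t\!\int_EU_s(e)\,\widetilde N(ds,de).
\label{eq:PRP}
\end{equation}

We write $\|\cdot\|_p$ for the norm of $L^p(P)$, $\|\cdot\|_\Pi$ for that of $L^2(\Pi)$, and $\Ball(x,r)$ for an open ball. Laws are compared in the Wasserstein distance $W_2$, so that $W_2(\Lcal^P(V),\Lcal^P(V'))\le\|V-V'\|_2$. The space $\mathbb S^2$ consists of the adapted c\`adl\`ag processes with $\|V\|_{\mathbb S^2}=\|\sup_{t\le T}|V_t|\|_2<\infty$. For $\Theta=(Y,Z,U)$, with $Y$ adapted, c\`adl\`ag, and $\R^n$-valued and $Z,U$ predictable, and for a progressive process $\Gamma$, put
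\[
\|\Theta\|^2=\E\Bigl[\sup_{t\le T}|Y_t|^2+\int_0^T(|Z_t|^2+\|U_t\|_\Pi^2)dt\Bigr],
\qquad
\|\Gamma\|_{1,2}=\Bigl\|\int_0^T|\Gamma_t|dt\Bigr\|_2 .
\]
The triples with $\|\Theta\|<\infty$ form a Banach space $\mathbb B$.

Except in Section~\ref{sec:fail}, $C$ depends only on $T_0$, the dimensions, $\underline a,\overline a$, and the constants $m_A,\Lambda,c_*$ introduced below. Such constants are called \emph{structural}. A constant $C_d$ depends only on $d$.

\begin{definition}[Regular It\^o process]\label{def:regular}
An It\^o process is an $\R^d$-valued process
\[
S_t=S_0+\int_0^t\mathsf b_u\,du+\int_0^t\mathsf s_u\,dB_u+\int_0^t\!\int_E\mathsf j_u(e)\,\widetilde N(du,de)
\]
with predictable coefficients and $\E\int_0^T(|\mathsf b_u|+|\mathsf s_u|^2+\|\mathsf j_u\|_\Pi^2)du<\infty$. It is \emph{nondegenerate} if $\mathsf s_ua^P_u\mathsf s_u^\top\ge c_*I$, where $c_*>0$. It is \emph{regular} if, in addition, $|\mathsf b_u|+|\mathsf s_u|+\|\mathsf j_u\|_\Pi$ is bounded by a structural constant. The same terms are used on subintervals of $[0,T]$.
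\end{definition}

\subsection{The operator and its oscillation}

\begin{hypothesis}[Monotone source]\label{HA}
The operator $A:\R^d\rightrightarrows\R^d$ is maximal monotone, has nonempty values, and satisfies $|v|\le m_A$ for all $x$ and all $v\in A(x)$.
\end{hypothesis}

This assumption is in force throughout. We recall from \cite{Br} that the Yosida approximation $A^\lambda=\lambda^{-1}(I-(I+\lambda A)^{-1})$ is Lipschitz and maximal monotone, converges pointwise to $A^0$, and satisfies
\begin{equation}
A^\lambda(x)\in A\bigl(x-\lambda A^\lambda(x)\bigr).
\label{eq:yos}
\end{equation}
Hence $A^0$ is Borel, and $A^\lambda$ satisfies Assumption~\ref{HA} with the same $m_A$. In place of the distance to an interface we use the oscillation
\[
\osc(x,r)=\operatorname{diam}\bigcup_{|x'-x|\le r}A(x'),\qquad r\ge0 .
\]
It is at most $2m_A$ and nondecreasing in $r$. It is upper semicontinuous in $(x,r)$ because the graph of $A$ is closed. For any set-valued map $\bar A$, define the graph excess
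\[
\mathsf e(\bar A,A)=\sup_{\bar x,\ \bar v\in\bar A(\bar x)}\ \min_{x,\ v\in A(x)}\max\{|x-\bar x|,|v-\bar v|\}.
\]
By \eqref{eq:yos}, $\mathsf e(A^\lambda,A)\le m_A\lambda$.

\subsection{Coefficients and solutions}

The coefficients $b,\sigma,\beta,f$ are predictable in $(t,\omega)$, and $g$ is $\Fcal_T$-measurable in $\omega$. We regard $\beta$ as $L^2(\Pi)$-valued and write $\gamma$ for the argument occupied by $\Gamma$.

\begin{hypothesis}[Forward coefficients and shift]\label{HF}
The maps $b,\sigma,\beta$ are bounded by $\Lambda$, are $\Lambda$-Lipschitz in $(x,\mu,\gamma)$, and are $\ell$-Lipschitz in the backward arguments on which they depend in \eqref{eq:F}. The shift $H$ is an It\^o process whose coefficients $\mathsf b^H,\mathsf s^H,\mathsf j^H$ are bounded by $\Lambda$. For all values of the arguments,
\[
(\sigma+\mathsf s^H_t)\,a_t^P\,(\sigma+\mathsf s^H_t)^\top\ge c_*I .
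\]
The variables $\xi$ and $H_0$ are $\Fcal_0$-measurable and square integrable.
\end{hypothesis}

\begin{hypothesis}[Backward coefficients]\label{HB}
The maps $f$ and $g$ are $\Lambda$-Lipschitz in all arguments other than $(t,\omega)$. Their values at the origin belong to $L^2(dt\otimes P)$ and $L^2(P)$, respectively.
\end{hypothesis}

\begin{definition}[Solutions and perturbed solutions]\label{def:sol}
A solution is a triple $(X,\Theta,\Gamma)$ satisfying \eqref{eq:F}--\eqref{eq:G}, with $X\in\mathbb S^2$, $\Theta\in\mathbb B$, and $\Gamma\in L^2(dt\otimes P)$ progressive.

A perturbed solution $(\bar X,\bar\Theta,\bar\Gamma)$ lies in the same spaces and satisfies the same equations with two changes. The data $(\xi,H,A)$ become $(\bar\xi,\bar H,\bar A)$, where $\bar H$ is any adapted c\`adl\`ag process and $\bar A$ is any set-valued map. Residuals $r^b,r^\sigma,r^\beta,r^f,r^g$ are added to the respective coefficients. The size of the perturbation is
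\begin{align*}
\Res={}&\|\xi-\bar\xi\|_2+\|H-\bar H\|_{\mathbb S^2}+\mathsf e(\bar A,A)
+\|r^b\|_{1,2}+\|r^f\|_{1,2}+\|r^g\|_2\\
&+\Bigl(\E\int_0^T(|r_t^\sigma|^2+\|r_t^\beta\|_\Pi^2)dt\Bigr)^{1/2}.
\end{align*}
\end{definition}

A solution of a system with other coefficients is a perturbed solution: the residuals are the differences of the coefficients along it.

\section{Occupation Estimates for a General Monotone Source}

\subsection{A convex majorant for the full Jacobian}

Monotonicity is a sign condition on the symmetric part of the Jacobian. That part does not control $\osc$, as a skew-symmetric linear map shows. We therefore need the following inequality for two independent directions $u$ and $v$.

\begin{proposition}[Two-direction majorant]\label{prop:major}
There is a convex function $\psi:\R^d\to\R$, with Lipschitz constant at most $3dm_A$, such that, in the sense of distributions,
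\begin{equation}
2\,\partial_u\langle A^0,v\rangle\le\partial_{uu}\psi+\partial_{vv}\psi
\qquad\text{for all }u,v\in\R^d.
\label{eq:major}
\end{equation}
In particular, $|\partial_iA^0_j|\le\Delta\psi$ as measures for all $i,j$.
\end{proposition}

\begin{proof}
In Steps 1--4 we assume that $A$ is single-valued and smooth. Write $G=DA$, so that $G+G^\top\ge0$, and let $\|\cdot\|$ denote the operator norm.

\step{Step 1: Perron's method.}
Call a continuous function on an open set \emph{admissible} if it satisfies \eqref{eq:major} there. Admissibility is a local property and is preserved by locally uniform limits. Taking $v=0$ shows that an admissible function on a ball is convex.

The maximum of two admissible functions is admissible. Indeed, their mollifications $\psi_1,\psi_2$ satisfy \eqref{eq:major} pointwise, with the same mollified left-hand side. The Hessian of $j^{-1}\log(e^{j\psi_1}+e^{j\psi_2})$ dominates a convex combination of $D^2\psi_1$ and $D^2\psi_2$, so this function satisfies the same inequality. Let $j\to\infty$ and then remove the mollification.

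Fix $\rho>0$ and let $\psi$ be the supremum of all nonpositive admissible functions on $\Ball(0,\rho)$. One of them is $\frac K2(|x|^2-\rho^2)$, where $K=\sup_{\Ball(0,\rho)}\|G\|$. Thus $\psi$ is finite and convex, and it extends continuously by zero to the boundary. Taking maxima, we find an increasing sequence of admissible functions that converges to $\psi$ on a countable dense set. By convexity the convergence is locally uniform, so $\psi$ is admissible.

Set
\[
R=-\psi(0)/\rho,\qquad w(y)=\max_{|x|\le\rho}\{\langle x,y\rangle-\psi(x)\}.
\]
We shall prove that $R\le3dm_A$, and may assume $R>0$. If $|y|<R$, the expression in braces is smaller on the boundary than at the origin. All its maximizers are therefore interior.

By Alexandrov's theorem (see \cite{AA}), there is a set $\mathcal D\subset\Ball(0,R)$ of full measure with the following property. At each $y\in\mathcal D$, the convex function $w$ has a second-order Taylor expansion with Hessian $Q(y)\ge0$, and $\nabla w$ is differentiable relative to $\mathcal D$ with derivative $Q(y)$. For such $y$ the maximizer is $x=\nabla w(y)$.

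\step{Step 2: a consequence of maximality.}
We claim that
\begin{equation}
\|Q(y)^{1/2}\,G(\nabla w(y))\,Q(y)^{1/2}\|\ge1,\qquad y\in\mathcal D .
\label{eq:sat}
\end{equation}
Suppose that this fails at $y$, and let $x=\nabla w(y)$. Put $Q_i=Q(y)+i\epsilon I$ for $i=1,2$, with $\epsilon>0$ so small that $\|Q_2^{1/2}G(x)Q_2^{1/2}\|<1$. For small $k\in\R^d$,
\[
w(y+k)\le w(y)+\langle x,k\rangle+\tfrac12\langle Q_1k,k\rangle .
\]
Insert $k=Q_1^{-1}z$ in $\psi(x+z)\ge\langle x+z,y+k\rangle-w(y+k)$. For small $z$ this gives
\begin{equation}
\psi(x+z)\ge\psi(x)+\langle y,z\rangle+\tfrac12\langle Q_1^{-1}z,z\rangle .
\label{eq:touch}
\end{equation}
Choose $s>0$ such that the closure of $\Ball(x,2s)$ lies in $\Ball(0,\rho)$, \eqref{eq:touch} holds for $|z|\le2s$, and $\|Q_2^{1/2}GQ_2^{1/2}\|\le1$ on $\Ball(x,2s)$. On this ball,
\[
2\langle Gu,v\rangle\le2|Q_2^{-1/2}u|\,|Q_2^{-1/2}v|\le\langle Q_2^{-1}u,u\rangle+\langle Q_2^{-1}v,v\rangle .
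\]
Hence $q(x+z)=\psi(x)+\langle y,z\rangle+\frac12\langle Q_2^{-1}z,z\rangle+\epsilon'$ is admissible there. Since $Q_1^{-1}-Q_2^{-1}$ is positive definite, we can choose $\epsilon'>0$ such that $q<\psi$ for $s\le|z|\le2s$.

Replace $\psi$ by $\max\{\psi,q\}$ on $\Ball(x,2s)$. The new function is admissible. It is convex and vanishes on the boundary of $\Ball(0,\rho)$, so it is nonpositive. It exceeds $\psi$ at $x$, which contradicts the definition of $\psi$.

\step{Step 3: comparison of volumes.}
Define
\[
\Psi:\mathcal D\to\Ball(0,R+m_A),\qquad \Psi(y)=y+A(\nabla w(y)).
\]
This map is injective. To see this, suppose that $\Psi(y)=\Psi(y')$, and write $x=\nabla w(y)$ and $x'=\nabla w(y')$. Pairing with $x-x'$ gives
\[
\langle y-y',x-x'\rangle+\langle A(x)-A(x'),x-x'\rangle=0 .
\]
Both terms are nonnegative, so both vanish. The first is the sum of the nonnegative numbers $w(y')-w(y)-\langle x,y'-y\rangle$ and $w(y)-w(y')-\langle x',y-y'\rangle$. It follows that $x\in\partial w(y')=\{x'\}$, and then $y=y'$.

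Relative to $\mathcal D$, the map $\Psi$ has derivative $I+GQ$, with $G$ evaluated at $\nabla w(y)$. Its determinant equals $\det(I+M)$, where $M=Q^{1/2}GQ^{1/2}$. Since $M+M^\top\ge0$, we have $(I+M)^\top(I+M)\ge I+M^\top M$. By \eqref{eq:sat},
\[
\det(I+M)^2\ge\det(I+M^\top M)\ge1+\|M\|^2\ge2 .
\]
The set $\mathcal D$ is a countable union of measurable sets on which $\Psi$ is Lipschitz, so the area formula applies \cite[3.1.8 and 3.2.5]{Fe}. With injectivity, it gives $\sqrt2\,R^d\le(R+m_A)^d$. Therefore $e^{dm_A/R}\ge\sqrt2$ and $R\le2dm_A/\log2\le3dm_A$.

\step{Step 4: passage to the whole space.}
Convexity along rays gives $\psi(x)-\psi(0)\le R|x|$. Convexity on the segment $[-x,x]$ then gives $\psi(x)-\psi(0)\ge-R|x|$. As $\rho\to\infty$, a subsequence of the functions $\psi-\psi(0)$ converges locally uniformly to an admissible function on $\R^d$. The limit is convex and bounded by $3dm_A|x|$, so it is $3dm_A$-Lipschitz.

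\step{Step 5: nonsmooth operators.}
The mollifications of $A^0$ are smooth, monotone, and bounded by $m_A$, and they converge to $A^0$ in $L^1_{\rm loc}$. The corresponding functions from Step~4 vanish at the origin and are equi-Lipschitz. Any locally uniform subsequential limit satisfies \eqref{eq:major}. The last assertion follows by taking $u=e_i$ and $v=\pm e_j$.
\end{proof}

\begin{lemma}[Oscillation at a fixed scale]\label{lem:osc}
For every $r>0$ there is a smooth convex $3dm_A$-Lipschitz function $\psi_r$, with bounded Hessian, such that
\[
\osc(x,r)\le C_d\,r\,\Delta\psi_r(x),\qquad x\in\R^d .
\]
\end{lemma}

\begin{proof}
The first part is the standard local bound for monotone maps; compare \cite{AA}. Let $c$ be the mean of $A^0$ over $\Ball=\Ball(x,4r)$. Take $|x'-x|\le r$ and $v\in A(x')$ with $v\ne c$, and put $\nu=(v-c)/|v-c|$. For $y\in\Ball(x'+2r\nu,r)\subset\Ball$, monotonicity gives
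\[
3r|A^0(y)-c|\ge\langle A^0(y)-c,y-x'\rangle\ge\langle v-c,y-x'\rangle\ge r|v-c| .
\]
Average in $y$. Poincar\'e's inequality for functions of bounded variation and Proposition~\ref{prop:major} yield
\[
\osc(x,r)\le C_dr^{-d}\int_\Ball|A^0-c|\,dy\le C_dr^{1-d}\,\Delta\psi(\Ball).
\]
Fix a smooth compactly supported probability density $\zeta$ that is bounded away from zero on $\Ball(0,4)$, and let $\psi_r=\psi*r^{-d}\zeta(\cdot/r)$. Since $\Delta\psi$ is a nonnegative measure, $r^{-d}\Delta\psi(\Ball)\le C_d\Delta\psi_r(x)$. The other properties of $\psi_r$ follow from those of $\psi$.
\end{proof}

\subsection{Linear occupation and the Lipschitz estimate}

\begin{theorem}[Linear occupation without interface geometry]\label{thm:occ}
Let $S$ be a nondegenerate It\^o process with drift $\mathsf b$, let $\tau\le\tau'\le T$ be stopping times, and let $r\ge0$. Then
\begin{equation}
\E\Bigl[\int_\tau^{\tau'}\osc(S_u,r)\,du\Bigm|\Fcal_\tau\Bigr]
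\le\frac{C_dm_A}{c_*}\,r\;\E\Bigl[|S_{\tau'}-S_\tau|+\int_\tau^{\tau'}|\mathsf b_u|du\Bigm|\Fcal_\tau\Bigr].
\label{eq:occ}
\end{equation}
In particular, $A(S_u)$ is a singleton $du\otimes P$-a.e. If $S$ is regular and $\tau'-\tau\le h$, the right-hand side of \eqref{eq:occ} is at most $Cr\sqrt h$.
\end{theorem}

\begin{proof}
Let $r>0$ and apply It\^o's formula to $\psi_r(S)$. The stochastic integrals are square-integrable martingales because $\psi_r$ is Lipschitz. The jump remainder
\[
\psi_r(S_{u-}+\mathsf j_u(e))-\psi_r(S_{u-})-\langle\nabla\psi_r(S_{u-}),\mathsf j_u(e)\rangle
\]
is nonnegative by convexity, and it is integrable because the Hessian is bounded. Convexity also gives $\operatorname{Tr}(\mathsf sa^P\mathsf s^\top D^2\psi_r)\ge c_*\Delta\psi_r$. Hence
\[
\frac{c_*}2\,\E\Bigl[\int_\tau^{\tau'}\Delta\psi_r(S_u)du\Bigm|\Fcal_\tau\Bigr]
\le3dm_A\,\E\Bigl[|S_{\tau'}-S_\tau|+\int_\tau^{\tau'}|\mathsf b_u|du\Bigm|\Fcal_\tau\Bigr].
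\]
Lemma~\ref{lem:osc} now gives \eqref{eq:occ}, and the case $r=0$ follows by letting $r\downarrow0$. For regular $S$, the It\^o isometry bounds the last conditional expectation by $C(h+\sqrt h)$, and we may assume $h\le T_0$.
\end{proof}

Thus the expected time spent within distance $r$ of $\{x:\operatorname{diam}A(x)\ge\epsilon\}$ is $O(r/\epsilon)$, whatever the shape of this set. We next allow the radius to be random.

\begin{theorem}[Lipschitz property along a regular process]\label{thm:lip}
Let $S$ be regular on $[s,t]$, and let $\delta$ be a nonnegative, nondecreasing, adapted c\`adl\`ag process on $[s,t]$. For every $p\ge2$,
\begin{equation}
\Bigl\|\int_s^t\osc(S_u,\delta_u)\,du\Bigr\|_p\le Cp\sqrt{t-s}\,\|\delta_t\|_p .
\label{eq:lip}
\end{equation}
In particular, \eqref{eq:main} holds for every adapted c\`adl\`ag process $S'$.
\end{theorem}

\begin{proof}
Put $L_u=\int_s^u\osc(S_v,\delta_v)dv$, and let $\kappa=C\sqrt{t-s}$ with $C$ from Theorem~\ref{thm:occ}.

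\step{Step 1: summation over dyadic radii.}
Fix $u\in[s,t]$. For $k\in\mathbb Z$, let $\tau_k=\inf\{v\ge u:\delta_v>2^{k-1}\}\wedge t$. If $u\le v<t$ and $2^{k-1}<\delta_v\le2^k$, then $\tau_k\le v$, and $\delta_{\tau_k}\ge2^{k-1}$ by right continuity. The times at which $\delta_v=0$ contribute nothing, by Theorem~\ref{thm:occ} with $r=0$. Consequently,
\[
L_t-L_u\le\sum_{k\in\mathbb Z}\one_{\{\delta_{\tau_k}\ge2^{k-1}\}}\int_{\tau_k}^t\osc(S_v,2^k)\,dv .
\]
Condition the $k$th term on $\Fcal_{\tau_k}$ and use $\delta_{\tau_k}\le\delta_t$. This gives
\begin{equation}
\E[L_t-L_u\mid\Fcal_u]\le\kappa\,\E\Bigl[\sum_k2^k\one_{\{\delta_t\ge2^{k-1}\}}\Bigm|\Fcal_u\Bigr]
\le4\kappa\,\E[\delta_t\mid\Fcal_u].
\label{eq:pot}
\end{equation}

\step{Step 2: higher moments.}
We use the Garsia--Neveu argument \cite{DM}. The process $L$ is bounded, and $L^{p-1}$ has a bounded nonnegative adapted time derivative. By Fubini's theorem and \eqref{eq:pot},
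\[
\E L_t^p=p\,\E\int_s^t(L_t-L_u)\,d(L_u^{p-1})\le4p\kappa\,\E[\delta_tL_t^{p-1}].
\]
H\"older's inequality gives \eqref{eq:lip}. For \eqref{eq:main}, take $\delta_u=\sup_{s\le v\le u}|S_v-S'_v|$.
\end{proof}

\section{Well-Posedness, Stability, and Yosida Rates}

\subsection{The forward equation with a discontinuous source}

\begin{lemma}[Forward equation with frozen backward variables]\label{lem:F}
Let Assumption~\ref{HF} hold, and fix $\Theta\in\mathbb B$. Then \eqref{eq:F} and \eqref{eq:G} have a unique solution $(X,\Gamma)$, and $\Gamma=A^0(X+H)$ a.e. If $(\bar X,\bar\Gamma)$ solves the perturbed forward equation and inclusion with input $\bar\Theta\in\mathbb B$, then
\begin{equation}
\|X-\bar X\|_{\mathbb S^2}+\|\Gamma-\bar\Gamma\|_{1,2}
\le C\bigl(\Res+\ell\sqrt T\,\|\Theta-\bar\Theta\|\bigr).
\label{eq:Fstab}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: stability and uniqueness.}
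Let $(X,\Gamma)$ be a solution. The process $S=X+H$ is regular, so $\Gamma=A^0(S)$ a.e.\ by Theorem~\ref{thm:occ}. Write $\bar S=\bar X+\bar H$ and $\mathsf e=\mathsf e(\bar A,A)$. By the definition of the graph excess,
\[
|\Gamma_u-\bar\Gamma_u|\le\osc(S_u,\delta_u)+\mathsf e,
\qquad\delta_u=\sup_{v\le u}|S_v-\bar S_v|+\mathsf e .
\]
Let $\varphi(t)=\|\sup_{v\le t}|X_v-\bar X_v|\|_2$. Theorem~\ref{thm:lip} gives
\begin{equation}
\Bigl\|\int_s^t|\Gamma_u-\bar\Gamma_u|du\Bigr\|_2\le C\sqrt{t-s}\,\bigl(\varphi(t)+\Res\bigr).
\label{eq:Gstab}
\end{equation}

Subtract the two forward equations on $[s,t]$. Use Cauchy--Schwarz for the time integrals and Doob's inequality for the martingales. The dependence on $(x,\mu)$ contributes at most $C\sqrt{t-s}\,\varphi(t)$, and the backward arguments contribute at most $C\ell\sqrt T\|\Theta-\bar\Theta\|$. The residuals contribute at most $C\Res$, and the source is controlled by \eqref{eq:Gstab}. Thus
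\[
\varphi(t)\le\varphi(s)+C_1\sqrt{t-s}\,\varphi(t)+C\bigl(\Res+\ell\sqrt T\|\Theta-\bar\Theta\|\bigr).
\]
Choose a structural $h>0$ with $C_1\sqrt h\le\frac12$. Starting from $\varphi(0)\le\Res$, iterate over at most $\lceil T_0/h\rceil$ intervals of length at most $h$. This bounds $\varphi(T)$, and \eqref{eq:Gstab} completes the proof of \eqref{eq:Fstab}. Uniqueness is the case $\Res=0$, $\bar\Theta=\Theta$.

\step{Step 2: existence.}
Suppose that $X$ has been constructed up to time $s$, and let $t=(s+h)\wedge T$. For $V\in\mathbb S^2([s,t])$, let $\Phi(V)$ be the right-hand side of \eqref{eq:F}, started from $X_s$ at time $s$, with $(V,\Lcal^P(V),A^0(V+H))$ in place of $(X,\mu,\Gamma)$. By Assumption~\ref{HF}, $\Phi(V)+H$ is always regular. The estimates of Step~1 show that
\[
\|\Phi(V)-\Phi(V')\|_{\mathbb S^2([s,t])}\le\tfrac12\|V-V'\|_{\mathbb S^2([s,t])}
\]
whenever $V+H$ is regular, with no condition on $V'$.

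Let $V^0\equiv X_s$ and $V^{j+1}=\Phi(V^j)$. Each $V^j+H$ with $j\ge1$ is regular, so the sequence converges to some $V$. Applying the same inequality to the pair $(V^j,V)$ gives $\Phi(V^j)\to\Phi(V)$. Hence $\Phi(V)=V$, which extends the solution to time $t$.
\end{proof}

\subsection{The coupled system}

\begin{theorem}[Well-posedness and Lipschitz stability]\label{thm:well}
There is a structural constant $\epsilon_0>0$ with the following property. Let Assumptions~\ref{HA}, \ref{HF}, \ref{HB} and the representation property \eqref{eq:PRP} hold, and suppose that
\begin{equation}
\ell\sqrt T\le\epsilon_0 .
\label{eq:small}
\end{equation}
Then system \eqref{eq:F}--\eqref{eq:G} has a unique solution, and $\Gamma=A^0(X+H)$ a.e. Every perturbed solution satisfies
\begin{equation}
\|X-\bar X\|_{\mathbb S^2}+\|\Theta-\bar\Theta\|+\|\Gamma-\bar\Gamma\|_{1,2}\le C\,\Res .
\label{eq:stab}
\end{equation}
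The constants $\epsilon_0$ and $C$ are the same for all $P\in\Pcal$ and all operators bounded by $m_A$.
\end{theorem}

\begin{proof}
\emph{Step 1: the backward equation.}
For fixed $(X,\Gamma)$, equation \eqref{eq:B} is a mean-field BSDE with a Lipschitz generator and square-integrable data. It has a unique solution in $\mathbb B$ by the usual contraction argument. That argument is written out in \cite[Section~2.2]{KT1}, and it is unchanged for random generators and vector-valued $Y$.

Let $\bar\Theta$ solve the perturbed backward equation with input $(\bar X,\bar\Gamma)$. Following \cite{KT2}, we move the time integral of the perturbation into the unknown. Set
\[
\mathsf K_t=\int_0^t\bigl[f(s,X_s,\mu_s,\Gamma_s,\bar\Theta_s,\bar\eta_s)
-f(s,\bar X_s,\bar\mu_s,\bar\Gamma_s,\bar\Theta_s,\bar\eta_s)-r_s^f\bigr]ds,
\qquad\widehat Y=Y-\bar Y+\mathsf K .
\]
The triple $(\widehat Y,Z-\bar Z,U-\bar U)$ solves a BSDE with terminal value $Y_T-\bar Y_T+\mathsf K_T$. Its generator is bounded in norm by
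\[
\Lambda\bigl(|\widehat Y_s|+\|\widehat Y_s\|_2+|Z_s-\bar Z_s|+\|U_s-\bar U_s\|_\Pi+|\mathsf K_s|+\|\mathsf K_s\|_2\bigr).
\]
Apply It\^o's formula to $e^{cs}|\widehat Y_s|^2$ with a large structural $c$, and then Young's and Doob's inequalities. This standard estimate bounds the norm of the triple by $C(\|Y_T-\bar Y_T\|_2+\|\mathsf K\|_{\mathbb S^2})$. Since $f$ and $g$ are Lipschitz,
\begin{equation}
\|\Theta-\bar\Theta\|\le C\bigl(\|X-\bar X\|_{\mathbb S^2}+\|\Gamma-\bar\Gamma\|_{1,2}+\Res\bigr).
\label{eq:Bstab}
\end{equation}

\step{Step 2: fixed point and stability.}
Given $\Theta\in\mathbb B$, solve the forward equation by Lemma~\ref{lem:F} and then the backward equation by Step~1. By \eqref{eq:Fstab} and \eqref{eq:Bstab} with $\Res=0$, the resulting map on $\mathbb B$ has Lipschitz constant at most $C_2\ell\sqrt T$. Take $\epsilon_0=1/(2C_2)$. The map is then a contraction, and its fixed point gives the unique solution.

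For a perturbed solution, the same two estimates give $\|\Theta-\bar\Theta\|\le C\Res+\frac12\|\Theta-\bar\Theta\|$. Substitution in \eqref{eq:Fstab} proves \eqref{eq:stab}.
\end{proof}

\begin{remark}[The coupling condition]
Condition \eqref{eq:small} holds on any horizon when $\ell=0$, even if the source enters the forward drift. For general $\ell$ some restriction is necessary. Carmona and Delarue \cite{CD} give a mean-field system with bounded Lipschitz coefficients and Brownian noise that has several solutions.
\end{remark}

\subsection{Regularization rates}

\begin{corollary}[Optimal Yosida rate]\label{cor:yosida}
Under the assumptions of Theorem~\ref{thm:well}, the system with $A^\lambda$ in place of $A$ has a unique solution $(X^\lambda,\Theta^\lambda,\Gamma^\lambda)$ for every $\lambda>0$. It satisfies \eqref{eq:stab} with a constant independent of $\lambda$. Uniformly in $P\in\Pcal$,
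\[
\|X^\lambda-X\|_{\mathbb S^2}+\|\Theta^\lambda-\Theta\|+\|\Gamma^\lambda-\Gamma\|_{1,2}\le C\lambda,
\qquad
\E\int_0^T|\Gamma_t^\lambda-\Gamma_t|^2dt\le C\lambda .
\]
Neither order can be improved.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:well} applies to $A^\lambda$ with the same constants. The regularized solution is a perturbed solution of the original system with $\Res\le m_A\lambda$, which gives the first bound. The second follows from $|\Gamma^\lambda-\Gamma|\le2m_A$.

For optimality, let $X=B$ be a real Brownian motion, and take $H=0$, $A=\partial(x^+)$, $f=\gamma$, and $g=0$. Then $A^0-A^\lambda$ is nonnegative, and it is at least $\frac12$ on $(0,\lambda/2)$. Both $Y_0-Y_0^\lambda$ and $\E\int_0^T|\Gamma_t^\lambda-\Gamma_t|^2dt$ are therefore at least $\frac14\int_0^TP(0<B_t<\lambda/2)dt$. This is bounded below by a positive multiple of $\lambda$ for $\lambda\le1$.
\end{proof}

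\begin{remark}[The loss-aversion prototype]
The prototype of \cite{KT1} has the form $A(s)+\alpha_As+c(\mu)$, where $s=x+h(a)$ and both $A$ and $c$ are bounded. Its last two terms can be included in $f$. Its Yosida approximation equals $\bar\gamma+\alpha_AJ+c(\mu)$, where $\bar\gamma\in A(J)$ and $|J-s|=O(\lambda(1+|s|))$. The regularized triangular system is thus a perturbed system with $\bar H=J-X$ and $\Res=O(\lambda)$. Under Assumption~\ref{HF}, estimate \eqref{eq:stab} recovers the order found in \cite{KT2}, with any bounded maximal monotone $A$ in place of a separable subdifferential.
\end{remark}

\section{Additive Equations and the Limits of Regularization}

\subsection{Quasi-sure uniqueness path by path}

Let $F:[0,T]\times\R^d\times\R^d\to\R^d$ be Borel, bounded by $\Lambda$, and $\Lambda$-Lipschitz in its last two arguments. Put $b(t,x)=F(t,x,A^0(x))$. For a c\`adl\`ag path $v$ with $v_0=0$, consider the deterministic equation
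\begin{equation}
y_t=x+\int_0^tb(s,y_s)\,ds+v_t,\qquad t\in[0,T].
\label{eq:ode}
\end{equation}
Let $\Omega_b$ be the set of paths $v$ with the following two properties. For every $x\in\R^d$, equation \eqref{eq:ode} has exactly one solution. The map $x\mapsto y$ is locally H\"older continuous of every order less than one, for the uniform norm.

\begin{theorem}[Path-by-path uniqueness and flow]\label{thm:flow}
In every model, every regular It\^o process $V$ with $V_0=0$ belongs to $\Omega_b$ almost surely. For each $x$, the solution of \eqref{eq:ode} driven by $V$ is adapted.
\end{theorem}

The set $\Omega_b$ and the solution map do not refer to any probability measure. For $m=d$ and $V=B$, the theorem therefore gives one flow that solves the equation under all $P\in\Pcal$. As in \cite{Da,Sh}, the proof uses grids of initial points and the Borel--Cantelli lemma.

\begin{proof}
\emph{Step 1: a tube around an adapted solution.}
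By Lemma~\ref{lem:F}, equation \eqref{eq:ode} with $v=V$ has an adapted solution $S^x$ for each $x$, and $S^x$ is regular. If $|z-S_t^x|\le r$, then
\[
|b(t,z)-b(t,S_t^x)|\le q_t(r):=\Lambda\bigl(r+\osc(S^x_t,r)\bigr).
\]
Given $\epsilon>0$, let $\tau_0=0$ and
\[
\tau_{k+1}=\inf\Bigl\{t\in[\tau_k,T]:\int_{\tau_k}^tq_u(2^{k+1}\epsilon)\,du\ge2^k\epsilon\Bigr\},
\qquad\inf\emptyset=\infty .
\]
Say that a path $y$ lies in the $(x,\epsilon)$-tube if $|y_t-S_t^x|\le2^{k+1}\epsilon$ whenever $\tau_k\le t\le\tau_{k+1}\wedge T$. The tube is closed under uniform limits. If $\tau_K=\infty$, every path in the tube satisfies
\begin{equation}
\sup_{t\le T}|y_t-S^x_t|\le2^K\epsilon,\qquad\int_0^T|b(t,y_t)-b(t,S_t^x)|\,dt\le2^K\epsilon .
\label{eq:tube}
\end{equation}

Every solution $y$ driven by the same path and satisfying $|y_0-x|<\epsilon$ lies in the tube. Indeed, $y-S^x$ is continuous. Suppose that its norm is less than $2^k\epsilon$ at time $\tau_k$. As long as the norm is at most $2^{k+1}\epsilon$ and $t\le\tau_{k+1}\wedge T$, it has increased by at most $2^k\epsilon$ since time $\tau_k$. It therefore stays strictly below $2^{k+1}\epsilon$ on this interval, and the claim follows by induction. This argument does not require $y$ to be adapted.

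\step{Step 2: the number of doublings.}
On $\{\tau_k\le T\}$, Theorem~\ref{thm:occ} and Markov's inequality give
\[
P(\tau_{k+1}\le\tau_k+h\mid\Fcal_{\tau_k})\le C\sqrt h,\qquad0<h\le1 .
\]
Hence $\E[e^{-\theta(\tau_{k+1}-\tau_k)}\mid\Fcal_{\tau_k}]\le C\sqrt h+e^{-\theta h}$ on that event. Given $\varrho>0$, choose $h$ and then $\theta$ so that this bound is at most $\varrho$. Then, uniformly in $x$ and $\epsilon$,
\begin{equation}
P(\tau_K\le T)\le e^{\theta T}\varrho^K .
\label{eq:doubling}
\end{equation}

\step{Step 3: all initial points.}
Let $\mathcal G_j$ be a set of at most $C_d(j2^j)^d$ points such that every point of $\Ball(0,j)$ is at distance less than $2^{-j-1}$ from $\mathcal G_j$. Fix a rational $\kappa\in(0,1)$, put $K_j=\lceil\kappa j\rceil$, and use \eqref{eq:doubling} with $\varrho^\kappa=2^{-d-1}$. By the Borel--Cantelli lemma, almost surely $\tau_{K_j}=\infty$ for all large $j$ and all the $(x,2^{-j})$-tubes with $x\in\mathcal G_j$. We work on the intersection of these events over $\kappa$.

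Let $j$ be large, $|z|<j$, and $|z-z'|\le2^{-j-1}$. Any two solutions starting from $z$ and $z'$ lie in a common tube of level $j$. By \eqref{eq:tube}, their uniform distance is at most $4\cdot2^{-(1-\kappa)j}$. This proves uniqueness and local H\"older continuity of order $1-\kappa$.

For existence from $z$, choose $x_j\in\mathcal G_j$ with $|x_j-z|<2^{-j-1}$. For $i\ge j$, the path $S^{x_i}$ lies in the $(x_j,2^{-j})$-tube. Thus $S^{x_i}$ converges uniformly to a path $y$ that lies in all these tubes. The second inequality in \eqref{eq:tube} lets us pass to the limit in the equation for $S^{x_j}$, so $y$ solves \eqref{eq:ode} from $z$. Adaptedness follows from uniqueness and Step~1.
\end{proof}

\subsection{The Osgood threshold}\label{sec:fail}

For Brownian motion, uniqueness holds for every bounded Borel drift. We now show that under volatility uncertainty the noise does not enlarge the class of admissible moduli of continuity at all. By a \emph{modulus} we mean a continuous, concave, nondecreasing function $\varpi$ on $[0,\infty)$ that vanishes only at $0$. Let $m=d$ and $\Pi=0$, and consider
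\begin{equation}
X_t=\int_0^tb(X_s)\,ds+B_t,\qquad t\in[0,T].
\label{eq:add}
\end{equation}

Fix $0<\varepsilon<1$. We say that a bounded continuous drift $b$ is \emph{ill posed} if there is a law $P$ on the canonical path space with the following properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item The canonical process $B$ is a martingale, $t\mapsto a_t^P$ is continuous, and $(1-\varepsilon)I\le a_t^P\le(1+\varepsilon)I$.
\item The augmented filtration of $B$ has the representation property \eqref{eq:PRP}.
\item Equation \eqref{eq:add} has two solutions, adapted to that filtration, whose paths are almost surely different.
\end{enumerate}

\begin{theorem}[Failure of the Zvonkin--Veretennikov theorem]\label{thm:osgood}
Let $d\ge1$ and $0<\varepsilon<1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item Given a modulus $\varpi$, there is an ill-posed drift with $|b(x)-b(x')|\le\varpi(|x-x'|)$ if and only if
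\[
\int_0^1\frac{dr}{\varpi(r)}<\infty .
\]
\item There is a compactly supported ill-posed drift that is H\"older continuous of every order less than one and belongs to $W^{1,p}(\R^d)$ for all $1\le p<d/2$. For $d\ge3$ it has bounded variation.
\end{enumerate}
\end{theorem}

\begin{proof}
If the integral diverges, Osgood's theorem applied to $X-B$ gives uniqueness for every path. It remains to construct the examples. The drift will be a lacunary series, and the volatility will resonate with one of its terms at a time. In this proof, constants may depend on the construction but not on the indices $j,k,n$.

\step{Step 1: the wavelengths.}
We choose numbers $h_k>0$, for all large $k$, such that
\begin{equation}
h_k\le8^{-k},\qquad h_{k+1}\le h_k/8,\qquad\sum_k2^{-k}\log(1/h_k)<\infty .
\label{eq:hk}
\end{equation}
For (b), take $h_k=8^{-k^2}$.

For (a), the ratio $\varpi(r)/r$ is nonincreasing, and it is unbounded because the integral converges. For large $k$, choose $\rho_k\in(0,1)$ with $\varpi(\rho_k)=2^k\rho_k$. This sequence decreases, and $\varpi(r)\le2^{k+1}r$ on $[\rho_{k+1},\rho_k]$. Hence $\sum_k2^{-k}\log(\rho_k/\rho_{k+1})<\infty$, and an exchange of summations gives $\sum_k2^{-k}\log(1/\rho_k)<\infty$. Thus $h_k=8^{-k}\rho_k$ satisfies \eqref{eq:hk}. Moreover,
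\begin{equation}
\sum_k2^k\min\{r,h_k\}\le3\varpi(r),\qquad r>0 .
\label{eq:mod}
\end{equation}
Indeed, the indices with $\rho_k\ge r$ satisfy $2^kr\le\varpi(r)$ and contribute at most $2\varpi(r)$. The other indices satisfy $2^kh_k\le8^{-k}\varpi(r)$.

\step{Step 2: the volatility and the drift.}
Put $l_k=\log(1/h_{k+1})+2k+1$. Choose $\varepsilon_k\downarrow0$ with $\varepsilon_k\le\varepsilon/2$ and $\sum_k2^{-k}l_k/\varepsilon_k<\infty$. In case (b), take $\varepsilon_k=\varepsilon/(2k)$. Define
\[
t_k=16\sum_{j\ge k}2^{-j}l_j/\varepsilon_j .
\]
Choose $k_0\ge1$ with $t_{k_0}\le T$, and then increase $t_{k_0}$ to $T$. From now on all indices are at least $k_0$. The intervals $J_k=[t_{k+1},t_k]$ cover $(0,T]$. On $J_k$, let $\vartheta$ be the tent function of height $\varepsilon_k$ that vanishes at both endpoints, and set
\[
a(t,x)=\frac1{1+\vartheta(t)\cos(x_1/h_k)}\quad(t\in J_k),\qquad a(0,x)=1 .
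\]
This function is uniformly continuous, takes values in $[1-\varepsilon,1+\varepsilon]$, and is at least $\frac12$. By construction,
\begin{equation}
2^{k-3}\int_{J_k}\vartheta(t)\,dt\ge l_k .
\label{eq:length}
\end{equation}

Let $R_k=k\sqrt{t_k}$, so that $R_k\ge2^{-k/2}\ge h_k$. Fix a smooth compactly supported function $\chi:\R^d\to[0,1]$ that equals $1$ for $|x|\le2$. Put $\chi_k=\chi(\cdot/R_k)$ and
\[
b_k(x)=h_k\chi_k(x)\sin(x_1/h_k),\qquad b^1=\sum_k2^kb_k,\qquad b=b^1e_1 .
\]
Since $|b_k|\le h_k$ and $|\nabla b_k|\le C_d$, we have $|b|\le1$ and
\[
|b(x)-b(x')|\le C_d\sum_k2^k\min\{|x-x'|,h_k\}.
\]
In case (a), estimate \eqref{eq:mod} gives the required modulus if the construction is started from $\varpi/(3C_d)$. In case (b), the sum is at most $|x-x'|^\kappa\sum_k2^kh_k^{1-\kappa}$ for each $\kappa\in(0,1)$, and the last series converges. In that case we also have $t_k\le Ck^32^{-k}$. Hence $b$ has compact support, and $\|b\|_{W^{1,p}}\le C\sum_k2^kR_k^{d/p}<\infty$ for $p<d/2$.

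\step{Step 3: the model.}
The martingale problem with drift $b$, diffusion matrix $aI$, and initial point $0$ has a unique solution $X$, because $b$ is bounded and $a$ is bounded, uniformly continuous, and elliptic \cite[Theorem~7.2.1]{SV}. Define $B=X-\int_0^\cdot b(X_s)ds$, and let $P$ be its law. Then (P1) holds and $X$ solves \eqref{eq:add}. Uniqueness for the martingale problem implies that $B$ has the representation property in the augmented filtration of $X$ \cite[Theorem~III.4.29]{JS}.

This filtration coincides with that of $B$. The process $a_t=a(t,X_t)$ is the continuous derivative of $\langle B^1\rangle$, so it is $B$-adapted. On the interior of $J_k$ it determines $c_t=\cos(X_t^1/h_k)$. The identity
\[
d\langle c,B^1\rangle_t=-h_k^{-1}\sin(X^1_t/h_k)\,a_t\,dt
\]
then determines the sine. Thus $e^{iX^1/h_k}$ is $B$-adapted on $J_k$, and by continuity so are the increments of $X^1$ on $J_k$. Summing over $k$ recovers $X^1$, while $X^i=B^i$ for $i>1$. This proves (P2).

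The process $X+De_1$ is another solution of \eqref{eq:add} when $D_0=0$ and
\begin{equation}
\dot D_t=b^1(X_t+D_te_1)-b^1(X_t).
\label{eq:D}
\end{equation}
This scalar equation has a maximal solution for every initial condition. It is the decreasing limit of the solutions obtained by approximating the first term from above by Lipschitz functions. For a deterministic initial condition it is therefore adapted. To prove (P3), it suffices to show that the maximal solution $D^*$ with $D_0^*=0$ is almost surely not identically zero.

\step{Step 4: the resonant term.}
Let $D$ be an adapted solution of \eqref{eq:D} on $J_k$ that is positive at time $t_{k+1}$. Write $Z^\theta=X+\theta De_1$ for $\theta\in[0,1]$. As long as $D>0$,
\begin{equation}
\frac d{dt}\log D_t=\sum_j2^j\int_0^1\partial_1b_j(Z_t^\theta)\,d\theta .
\label{eq:log}
\end{equation}
The $j$th term is at most $2^{j+1}h_j/D_t$ in absolute value, so the series may be integrated term by term. With $\phi=\theta D/h_j$,
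\[
\partial_1b_j(Z^\theta)=\chi_j(Z^\theta)\cos(X^1/h_j+\phi)+O(2^{j/2}h_j).
\]
On $J_k$ we have $1=a_t\bigl(1+\vartheta(t)\cos(X_t^1/h_k)\bigr)$. Multiplying the cosine by this identity gives
\begin{equation}
\cos\Bigl(\frac{X^1}{h_j}+\phi\Bigr)
=a\cos\Bigl(\frac{X^1}{h_j}+\phi\Bigr)
+\frac{\vartheta a}2\sum_\pm\cos\Bigl(\Bigl(\frac1{h_j}\pm\frac1{h_k}\Bigr)X^1+\phi\Bigr).
\label{eq:prod}
\end{equation}
By \eqref{eq:hk}, each frequency $\nu$ multiplying $X^1$ on the right satisfies $|\nu|\ge1/(2h_j)$. The only exception is the minus sign with $j=k$.

For such a frequency, apply It\^o's formula to $\chi_j(Z^\theta)\cos(\nu X^1+\phi)$. Its drift contains the term $-\frac12\nu^2a\,\chi_j(Z^\theta)\cos(\nu X^1+\phi)$. We have $|\dot\phi|\le2/h_j\le4|\nu|$ and $R_j^{-1}\le2^{j/2}\le|\nu|$. Hence all the other drift terms are bounded by $C2^{j/2}|\nu|$, and the martingale integrand is bounded by $C|\nu|$. Dividing by $\nu^2$ and using Doob's inequality, we obtain
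\begin{equation}
\Bigl\|\sup_{s,t\in J_k}\Bigl|\int_s^ta_u\,\chi_j(Z_u^\theta)\cos(\nu X_u^1+\phi_u)\,du\Bigr|\Bigr\|_2\le C2^{j/2}h_j .
\label{eq:oscint}
\end{equation}
The function $\vartheta$ has total variation at most $1$ on $J_k$. By integration by parts, \eqref{eq:oscint} remains valid with the extra factor $\vartheta(u)$.

Since $\sum_j2^{3j/2}h_j<\infty$, Minkowski's inequality in $j$ and $\theta$ turns \eqref{eq:log}--\eqref{eq:oscint} into
\begin{equation}
\Bigl|\log\frac{D_t}{D_s}-2^{k-1}\int_s^t\vartheta(u)\,a_u\int_0^1\chi_k(Z_u^\theta)\cos\frac{\theta D_u}{h_k}\,d\theta\,du\Bigr|\le\mathcal E_k,
\qquad\|\mathcal E_k\|_2\le C .
\label{eq:res}
\end{equation}
This holds for all $s\le t$ in $J_k$ before $D$ vanishes. It bounds $\log D$ from below, so $D$ almost surely stays positive on all of $J_k$.

\step{Step 5: growth through the scales.}
Let $r_k=e^{-k}h_k$ and
\[
G_k=\{\mathcal E_k\le k\}\cap\Bigl\{\sup_{t\le t_k}|X_t|\le R_k\Bigr\}.
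\]
Since $\E\sup_{t\le t_k}|X_t|^2\le Ct_k$, Chebyshev's inequality gives $P(G_k^c)\le C/k^2$. We claim that on $G_k$,
\begin{equation}
D_{t_{k+1}}\ge r_{k+1}\quad\Longrightarrow\quad D_{t_k}\ge r_k .
\label{eq:grow}
\end{equation}
On $G_k$, at any time when $D_u\le h_k$, we have $\chi_k(Z_u^\theta)=1$ and $\cos(\theta D_u/h_k)\ge\frac12$. The main term in \eqref{eq:res} then grows at rate at least $2^{k-3}\vartheta(u)$. If $D<h_k$ held throughout $J_k$, then \eqref{eq:length} would give
\[
\log D_{t_k}\ge\log r_{k+1}+l_k-k=0,
\]
which contradicts $h_k<1$. So there is a last time $s\in J_k$ with $D_s\ge h_k$. On $[s,t_k]$ the main term is nonnegative, and \eqref{eq:res} gives $D_{t_k}\ge e^{-k}h_k$. This proves \eqref{eq:grow}.

\step{Step 6: escape from zero.}
Let $D^n$ be the maximal solution of \eqref{eq:D} on $[t_{n+1},T]$ with initial value $r_{n+1}$, extended as a constant to $[0,t_{n+1}]$. Applying Steps 4 and 5 to $D^n$ on $J_n,\dots,J_k$ gives
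\[
P(D^n_{t_k}\ge r_k)\ge1-\sum_{j\ge k}\frac C{j^2}\ge1-\frac{2C}k,\qquad n\ge k .
\]
With probability at least $1-2C/k$, the inequality $D^n_{t_k}\ge r_k$ therefore holds for infinitely many $n$. The functions $D^n$ are $2$-Lipschitz. On this event, the Arzel\`a--Ascoli theorem yields a solution of \eqref{eq:D} that starts from $0$ at time $0$ and is at least $r_k$ at time $t_k$. By maximality, $D^*_{t_k}\ge r_k$. Letting $k\to\infty$ shows that $D^*$ is almost surely not identically zero.
\end{proof}

\begin{remark}[Nature of the counterexample]
The drift is deterministic and autonomous, and the two solutions are driven by the same additive noise. This distinguishes the example from those of Barlow \cite{Ba}, in which a rough diffusion coefficient gives the two solutions different martingale parts. Part (b) shows that Theorems~\ref{thm:lip} and~\ref{thm:flow} do not extend from monotone maps to all bounded maps of bounded variation when $d\ge3$.
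\end{remark}

\section{Conclusion}

A nondegenerate noise with unknown volatility regularizes the discontinuities of every bounded maximal monotone operator. The occupation estimate \eqref{eq:occ} needs no description of the interface, and it implies the Lipschitz bound \eqref{eq:main}. These estimates give well-posedness of the fully coupled system under \eqref{eq:small}, stability uniform in the Yosida parameter, the optimal regularization rate, and a quasi-sure flow for additive equations. The same noise gives no gain in terms of moduli of continuity, since the volatility can resonate with the oscillations of the drift.

Purely discontinuous noise, unbounded forward coefficients, strong coupling on long horizons, and aggregation of the backward components remain outside these results.

\end{document}
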